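# Sharp Order Thresholds for Efficient Estimation from Margins in Logistic Multivariate Mixed Models with Grouped Loadings

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed models for many responses are often fitted two responses at a time. We ask how many responses must be taken at a time before asymptotically nothing is lost relative to the full likelihood. We study the logistic model with $K$ binary responses per individual, $r$ Gaussian factors and bounded response-specific fixed effects. The responses form $G>r$ groups of comparable size, and members of a group share a loading vector. Efficiency is that of the best estimating function built from $d$-way margins, at the least favorable fixed effects and in the least favorable parameter direction.

With $r$ and $G$ fixed and $K\to\infty$, the efficiency passes from zero to one at $d=(\log K)^{r/G+o(1)}$ for Lebesgue almost every loading matrix. In the worst case over a compact set of full rank loading matrices with nonempty interior, it does so at
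$$d=(\log K)^{1-2^{-r}+o(1)},$$
whatever the value of $G$. Without grouping, order $O(\log K)$ gives any prescribed efficiency below one for all bounded, nondegenerate loadings.

**Keywords:** composite likelihood, Diophantine approximation, factor analysis, Godambe information, limited information, pairwise fitting

## 1 Introduction

Questionnaire studies record many items on each individual, often over several waves. The items are usually organized into subscales that measure a few latent traits. Multivariate generalized linear mixed models (GLMMs) describe such data naturally, and they are commonly fitted through low dimensional margins. Fieuws and Verbeke (2006) averaged the estimates from all bivariate models, and Vasdekis et al. (2014) used weighted averages. Hui et al. (2017) combined quadratic approximations to the bivariate likelihoods with a sparsity penalty to obtain the APLES estimator. Their oracle property compares APLES with pairwise likelihood under the true model. They set aside the question of efficiency, and proposed factor analytic mixed models as a next step.

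This raises the question of what such an oracle has already lost by seeing only pairs, and how large the margins must be to recover it. Better weights for a given collection of margins have been studied by Cox and Reid (2004), Lindsay et al. (2011) and Huang and Ferrari (2017); see also Varin et al. (2011). Maydeu-Olivares and Joe (2005) developed estimators from all margins up to a given order. Ogden (2014) showed that fixed order composite likelihoods can be less robust than the full likelihood in large clusters. For the full likelihood, asymptotics with many observations per individual are given by Jiang et al. (2022) and Cui and Xu (2026). None of these works determines the order of margins needed for efficiency as the number of responses grows.

In this article, we determine the exponent of that order for logistic factor models with grouped loadings. It depends on how well the loadings are approximated by rational numbers. We obtain matching upper and lower exponents for every number of factors, both for almost all loadings and in the worst case.

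Two other lines of work are close to our arguments. Statistics whose conditional mean is free of the random effect underlie pairwise conditional estimation in the Rasch model (Zwinderman, 1995) and functional differencing, both exact (Bonhomme, 2012) and approximate (Dhaene and Weidner, 2023). We need such statistics to reproduce the whole score, so their variances must be controlled as well. Coman and Poletsky (2010) proved sharp polynomial inequalities on the curves $(e^z,e^{\lambda z})$ and related them to Diophantine properties of $\lambda$. Those curves correspond to one factor and two groups.

To summarize, the contributions are as follows.

1. For $G>r$ groups of comparable size and bounded fixed effects, the worst case order is $(\log K)^{1-2^{-r}}$, up to powers of $\log\log K$.
2. In the same setting, the order is $(\log K)^{r/G+o(1)}$ for almost every loading matrix.
3. For bounded, nondegenerate loadings without grouping, order $O(\log K)$ gives any prescribed efficiency below one.

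The lower bounds apply to every composite likelihood of the given order, however it is weighted. The upper bounds use general estimating functions of the margins.

## 2 Factor Analytic Multivariate GLMMs

For individual $i$, wave $j$ and item $k$, consider
$$\operatorname{logit}P(y_{ijk}=1\mid b_i)=x_{ij}^T\beta_k+z_{ij}^T\Gamma_kb_i,\qquad b_i\sim\mathcal N(0,I_r).$$
This is the logistic multivariate GLMM of Hui et al. (2017) with a random effects covariance matrix of rank at most $r$.

Information adds over independent individuals, so we fix one individual and condition on the covariates. We list all of that individual's binary measurements as $y_1,\dots,y_K$ and call them responses. Given $b$, they are independent, with means $p_k(b)$ satisfying
$$\operatorname{logit}p_k(b)=\theta_k+a_k^Tb. \tag{1}$$

A direction in the parameter space perturbs the linear predictors by affine functions $\delta_k(b)=\dot\theta_k+\dot a_k^Tb$. Its score is
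$$U=E\Big[\sum_k\delta_k(b)\{y_k-p_k(b)\}\,\Big|\,y\Big].$$
The Fisher information in this direction is $\|U\|^2$, where $\|\cdot\|$ is the $L^2$ norm. We allow all directions, which covers any smooth parametrization of the fixed effects, loadings and factor covariance.

We use the following conditions. The constants $r$, $G$, $\theta_{\max}$ and $0<\gamma<1/G$ do not depend on $K$.

**(C1)** $|\theta_k|\le\theta_{\max}$ for all $k$.

**(C2)** The responses form $G>r$ groups of sizes $K_g\ge\gamma K$. For $k$ in group $g$, $a_k^T$ is row $g$ of a $G\times r$ matrix $A$ of rank $r$.

With factor random intercepts, the groups are subscales whose items load equally. With random slopes, a group is a subscale at one wave. Condition (C2) restricts the true loadings and not the directions $\delta_k$.

## 3 Estimation using Margins of Order $d$

Let $\mathcal E_d$ be the linear span of all functions that depend on at most $d$ responses, and let $\Pi_d$ be the orthogonal projection onto $\mathcal E_d$. An unbiased estimating function $T$ has Godambe information $\{E(TU)\}^2/E(T^2)$. Over $T\in\mathcal E_d$ the maximum is $\|\Pi_dU\|^2$, attained at $T=\Pi_dU$.

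The space $\mathcal E_d$ contains the scores of all marginal and conditional likelihoods involving at most $d$ responses. With $m$ waves, every linear combination of scores of pairs of items belongs to $\mathcal E_{2m}$. This includes the influence functions of pairwise fitting and of the APLES oracle.

**Definition 1.** *The efficiency of order $d$ is*
$$\mathrm{eff}_K(d,A)=\inf\frac{\|\Pi_dU\|^2}{\|U\|^2},$$
*where the infimum is over all fixed effects and group sizes satisfying (C1)–(C2), and all directions with $U\ne0$. For fixed $0<\varepsilon<1$, the required order $d_K(A)$ is the least $d$ with $\mathrm{eff}_K(d,A)\ge1-\varepsilon$.*

At the required order, the best Godambe information matrix is at least $1-\varepsilon$ times the Fisher information matrix.

### 3.1 Construction

Write $t=\log K$ and $q=G-r$. Label the groups so that the first $r$ rows of $A$ form an invertible matrix $A_1$. Let $A_2$ consist of the other rows, and put $\Lambda=A_2A_1^{-1}$. On a compact set of rank $r$ matrices, the labels can be chosen so that $A_1^{-1}$ is bounded.

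Collect the $2G$ statistics
$$Z_{g0}=K_g^{-1}\sum_{k\in g}(1-y_k),\qquad Z_{g1}=K_g^{-1}\sum_{k\in g}e^{-\theta_k}y_k$$
in a vector $Z$, and let $\mu(b)=E(Z\mid b)$. By (1), $\log(\mu_{g1}/\mu_{g0})=(Ab)_g$ exactly. For a positive vector $z$, split the log ratios $\log(z_{g1}/z_{g0})$ into $x(z)\in\mathbb R^r$ and $x'(z)\in\mathbb R^q$. Then
$$s(z)=x'(z)-\Lambda x(z)$$
vanishes at $z=\mu(b)$ for every $b$.

The statistic $s(Z)$ carries the information shared between groups. It is not a polynomial, and we must reproduce it to accuracy $o(K^{-1/2})$. We do this by summing over the branches $x+2\pi\mathrm in$, $n\in\mathbb Z^r$, of the logarithm. On branch $n$, the vector $e^s$ is multiplied coordinatewise by
$$u_n=\exp(-2\pi\mathrm i\Lambda n).$$
The following object controls the unwanted branches.

**Definition 2.** *A kernel of size $D=D_K$ is a sequence, indexed by $K$, of complex polynomials $\Psi_1,\dots,\Psi_q$ in $q$ variables and of degree at most $D$, such that uniformly for real $s$ with $|s|\le tK^{-1/2}$,*
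$$\Psi_j(e^s)=s_j+o(K^{-1/2}), \tag{2}$$
$$|\Psi_j(e^su_n)|\le K^{-1/2}\exp\{D\min(|n|_\infty,t)\}\qquad(n\neq0). \tag{3}$$

## 4 Theoretical Properties

Two lemmas reduce the statistical problem to questions about polynomials. In both, (C1)–(C2) hold and $A$ may depend on $K$, with $A$ and $A_1^{-1}$ bounded. Proofs not given in this section are in the Supplementary Material.

**Lemma 1.** *Suppose there is a kernel of size $D$, where $1\le D\le t^{1-c}$ for some $c>0$. Then $\mathrm{eff}_K(d,A)\to1$ whenever $d/(D\log^4t)\to\infty$.*

For the converse, consider the exponential sums
$$f(b,s)=\sum_{m\in\{0,\dots,d\}^G}f_m\exp(m^TAb+m_Gs), \tag{4}$$
where $s$ is a scalar. Let $M_d(A)\in[1,\infty]$ be the least constant such that all of them satisfy
$$\max_{b\in[-1,1]^r}|\partial_sf(b,0)|\le M_d(A)\max_{b\in[-1,1]^r}|f(b,0)|.$$

**Lemma 2.** *There is a constant $C$ such that $\mathrm{eff}_K(d,A)\le M_d(A)^2e^{Cd}/K$ for all $d\geq1$ and all large $K$.*

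The bound is obtained at $\theta_k=0$, in the direction of a fixed effect that acts on a single group.

### 4.1 Worst Case Loadings

**Theorem 1.** *Assume (C1)–(C2). Let $\mathcal A$ be a compact set of $G\times r$ matrices of rank $r$, and let $\alpha=1-2^{-r}$.*

*(a) If $d\ge(\log K)^\alpha(\log\log K)^6$, then $\inf_{A\in\mathcal A}\mathrm{eff}_K(d,A)\to1$.*

*(b) If $\mathcal A$ has nonempty interior, there is $c>0$ such that, for all large $K$ and all $d\le c(\log K/\log\log K)^\alpha$,*
$$\inf_{A\in\mathcal A}\mathrm{eff}_K(d,A)\le K^{-1/2}.$$

*In particular, $\sup_{A\in\mathcal A}d_K(A)=(\log K)^{1-2^{-r}+o(1)}$ when $\mathcal A$ has nonempty interior.*

The exponents for one, two and three factors are $1/2$, $3/4$ and $7/8$. The unfavorable matrices in (b) differ from a rational matrix on $r$ widely separated scales, one for each factor. They depend on $K$, but many fixed matrices are equally unfavorable along a subsequence.

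**Corollary 1.** *Under (C1)–(C2), the rank $r$ matrices $A$ with*
$$\limsup_{K\to\infty}\frac{\log d_K(A)}{\log\log K}=1-2^{-r}$$
*contain a dense countable intersection of open sets.*

*Proof.* Let $O_K$ be the set of $A$ with $\mathrm{eff}_K(\lfloor t^\alpha/\log t\rfloor,A)<1-\varepsilon$. It is open, because each ratio in Definition 1 is continuous in $A$ where $U\ne0$. Theorem 1(b), applied to small closed balls, shows that $\bigcup_{K\ge K_0}O_K$ is dense for every $K_0$. Now apply Baire's theorem and Theorem 1(a). ∎

### 4.2 Almost All Loadings

**Theorem 2.** *Assume (C1)–(C2). For Lebesgue almost every $A\in\mathbb R^{G\times r}$ and every $\eta>0$:*

*(a) if $d\ge(\log K)^{r/G+\eta}$, then $\mathrm{eff}_K(d,A)\to1$;*

*(b) if $1\le d\le(\log K)^{r/G-\eta}$, then $\mathrm{eff}_K(d,A)\le K^{-1+o(1)}$.*

Additional groups therefore lower the exponent for almost all loadings, while leaving the worst case exponent unchanged. The two exponents agree only when $r=1$ and $G=2$. Part (b) covers every fixed order, so no reweighting of pairwise fits is uniformly efficient in this model.

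### 4.3 Ungrouped Loadings

**Proposition 1.** *Assume (C1), that the $a_k$ are uniformly bounded, and that the least eigenvalue of $K^{-1}\sum_ka_ka_k^T$ is bounded away from zero. For each $\varepsilon>0$ there is $C$ such that, for large $K$ and $d\ge C\log K$, every direction satisfies $\|\Pi_dU\|^2\ge(1-\varepsilon)\|U\|^2$.*

By Theorem 1(b), no smaller power of $\log K$ works for all $r$.

## 5 Discussion

In the models considered, margins of fixed order can lose almost all the information about a fixed effect shared by a subscale. Margins of sublogarithmic order recover asymptotically all the information, in all directions at once. The statistics that achieve this are linear in the individual responses with coefficients polynomial in $Z$, so evaluating them does not require listing all $d$-way tables.

The results have several limits.

- They concern information per individual, and hence asymptotic variances as the number of individuals grows. They give neither numerical constants nor the sample size needed to estimate the optimal weights.
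- We have not shown that a weighted sum of marginal log-likelihoods attains the upper bounds.
- The lower bounds use equal fixed effects within groups, and more varied fixed effects may allow a lower order.

For ungrouped loadings and a given $r$, our results place the worst case exponent between $1-2^{-r}$ and $1$. Its exact value remains open.

## Supplementary Material

Constants $c,C>0$ do not depend on $K$ or $d$. Limits are taken along arbitrary sequences of admissible models and directions, which gives the stated uniformity. We write $\sigma_k=p_k(1-p_k)$, and $\|\cdot\|_{p,b}$ for the $L^p$ norm conditional on $b$. Auxiliary symbols are local to each part.

### A. Approximation of the Score

Parts A and B use only the assumptions of Proposition 1, which also hold in Lemmas 1 and 2.

Fix a direction with $U\neq0$. By least squares, write $\delta_k=a_k^Tv_0+\delta_k'$, where $v_0(b)$ and $\delta_k'(b)$ are affine and $\sum_ka_k\delta_k'\equiv0$. For a smooth vector field $v$ that is affine or compactly supported, Gaussian integration by parts gives
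$$E\Big[\sum_ka_k^Tv\,(y_k-p_k)\,\Big|\,y\Big]=E[b^Tv-\operatorname{div}v\mid y]. \tag{5}$$
Put $S_0=b^Tv_0-\operatorname{div}v_0$, a polynomial of degree at most two. Since $U\ne0$, we may rescale the direction so that
$$ES_0^2+E\sum_k\delta_k'^2=1. \tag{6}$$
Then $S_0$ has bounded coefficients and $\sum_k\delta_k'(b)^2\le1+|b|^2$. Define
$$v=\Big(\sum_k\sigma_ka_ka_k^T\Big)^{-1}\sum_k\sigma_ka_k\delta_k',\qquad w_k=\delta_k'-a_k^Tv,\qquad S=S_0+\sum_kw_k(y_k-p_k).$$
By construction,
$$\sum_kw_k\sigma_ka_k=0. \tag{7}$$
On a fixed complex neighborhood of any compact set of $b$, these functions are holomorphic, $v=O(K^{-1/2})$, and $\sum_k|w_k|^2=O(1)$.

**Lemma A.** *We have $E(S^2\mid b)\le C(1+|b|^4)$, $\|S\|\ge c$, and $\|U-E(S\mid y)\|\to0$.*

*Proof.* By (7),
$$\sum_k\sigma_kw_k^2+\sum_k\sigma_k(a_k^Tv)^2=\sum_k\sigma_k\delta_k'^2\le1+|b|^2. \tag{8}$$
This gives the first claim.

For $|b|\le1$ we have $\sum\sigma_kw_k^2\ge c\sum w_k^2\ge c\sum\delta_k'^2$. Norms on affine functions are equivalent, so (6) gives the second claim.

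Finally, $U-E(S\mid y)=E[\sum a_k^Tv(y_k-p_k)\mid y]$. Take a smooth compactly supported $\chi$ with $0\le\chi\le1$ that equals one on a large ball. By (5), the contribution of $\chi v$ is $O(K^{-1/2})$. By (8), the contribution of $(1-\chi)v$ is uniformly small when the ball is large. ∎

Consequently, if $T\in\mathcal E_d$ and $\|S-T\|\le\epsilon$, then
$$\|U-\Pi_dU\|\le\epsilon+o(1),\qquad\|U\|\ge c-2\epsilon-o(1). \tag{9}$$
By the first claim of Lemma A, it suffices to approximate $\chi(b)S$ for a fixed smooth $\chi$ of compact support.

### B. Proof of Proposition 1

In this part only, let $Z=K^{-1}\sum a_ky_k$ and $\mu(b)=E(Z\mid b)$. The Jacobian $K^{-1}\sum\sigma_ka_ka_k^T$ is positive definite, uniformly on compact sets. Hence $\mu$ is injective. For $b_0$ in a compact set, it has a holomorphic inverse on a polydisc of fixed radius $\rho$ about $\mu(b_0)$.

Let $Q$ be the real cube of half-side $\rho/10$ about $\mu(b_0)$. By a partition of unity with boundedly many terms, we may assume that $\mu(\operatorname{supp}\chi)$ lies in the concentric cube of half that size.

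Let $H(z)$ be $S$ evaluated at $b=\mu^{-1}(z)$, with $y$ held fixed. It is affine in $y$, holomorphic in $z$, and $O(K^{1/2})$. Its Taylor polynomial $\tilde H$ of degree $\lceil t\rceil$ is within $o(1)$ of $H$ on $Q$, and is at most $K^C$ in modulus on the range of $Z$.

Let $X$ be the Bernstein polynomial of $\chi\circ\mu^{-1}$, extended by zero, on a cube containing $Q$ and the range of $Z$. Give it degree $\lceil C't\rceil$ in each variable. It approximates $\chi\circ\mu^{-1}$ with uniform error $o(1)$. For large $C'$, Hoeffding's inequality makes it $o(K^{-C})$ outside $Q$. Thus $T=X(Z)\tilde H(Z)$ has order $O(t)$, and
$$T=1_Q(Z)X(Z)H(Z)+o(1).$$

The event $|Z-\mu(b)|>K^{-2/5}$ has probability at most $Ce^{-cK^{1/5}}$, so its contribution to $\|T-\chi S\|$ is negligible. On its complement, either $Z\notin Q$ and $\chi(b)=0$, or $X(Z)=\chi(b)+o(1)$ and
$$H(Z)=S+\nabla H\{\mu(b)\}^T\{Z-\mu(b)\}+O(K^{-3/10}).$$
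By (7), the terms of the gradient that come from differentiating the $p_k$ cancel. The remaining terms have bounded conditional second moment. Hence $\|T-\chi S\|\to0$, and (9) completes the proof. ∎

The second inequality in (9) also shows that, without the normalization (6),
$$\|U\|^2\ge c\,E\sum_k\delta_k'^2\quad\text{for large }K. \tag{10}$$

### C. Proof of Lemma 1

**Step 1: summing over branches.** Let $d_1=\lceil D\log t\rceil$ and
$$\Omega(x)=\prod_{l=1}^r\ \prod_{R\in\{1,2,4,\dots\},\,R\le t}\Big\{\frac{\sinh(x_l/R)}{x_l/R}\Big\}^{d_1R}.$$
Define
$$F_j(x,x')=\sum_{n\in\mathbb Z^r}\Omega(x+2\pi\mathrm in)\,\Psi_j(e^{x'-\Lambda x}u_n).$$
For $\zeta=u+\mathrm iv$, we have the elementary bounds
$$\Big|\frac{\sinh\zeta}\zeta\Big|\le e^{|u|}\min(1,|\zeta|^{-1}),\qquad \Big|\frac{\sinh\zeta}{\zeta}\Big|^2\le\Big(\frac{\sinh u}u\Big)^2\frac{u^2+\sin^2v}{u^2+v^2}. \tag{11}$$
By the first bound, the series defines an entire function. This function is $2\pi\mathrm i$-periodic in every coordinate. For fixed $K$, it grows at most like $\exp\{CD\log^2t\,(|\operatorname{Re}x|+|\operatorname{Re}x'|)\}$. By Cauchy's estimates it is a Laurent polynomial in $(e^x,e^{x'})$, of degree at most $d_2=\lceil CD\log^2t\rceil$ in each variable.

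For $n\ne0$, consider the factor of $\Omega$ in which $|n_l|=|n|_\infty$ and $R$ is the largest power of two not exceeding $\min(|n|_\infty,t)$. For real $x$, the two bounds in (11) give
$$|\Omega(x+2\pi\mathrm in)|\le e^{Cd_2|x|}\Big(\frac R{2\pi|n|_\infty}\Big)^{d_1R},\qquad \frac{|\Omega(x+2\pi\mathrm in)|}{\Omega(x)}\le\Big(\frac{x_l^2+R^2}{x_l^2+4\pi^2|n|_\infty^2}\Big)^{d_1R/2}.$$
For bounded $x$, the last expression is at most $e^{-cd_1|n|_\infty}$ when $|n|_\infty\le t$, and at most $\{t/(2|n|_\infty)\}^{d_1t/2}$ otherwise. Since $d_1/D\to\infty$, summing against (3) and using (2) yields, with $s=x'-\Lambda x$,
$$F_j=\Omega(x)\{s_j+o(K^{-1/2})\}\qquad(x\text{ real and bounded},\ |s|\le tK^{-1/2}), \tag{12}$$
$$|F_j|\le K^{-1/2}e^{Cd_2(1+|x|)}\qquad(x\text{ real},\ |s|\le K^{-1/2}). \tag{13}$$

**Step 2: polynomials in $Z$.** Put $\Delta=Z-\mu(b)$ and $\lambda_g=\Delta_{g1}/\mu_{g1}-\Delta_{g0}/\mu_{g0}$. Let $s^*=(-\Lambda,I_q)\lambda$ be the linearization of $s(Z)$. We claim that for each $b_*>0$ there are real polynomials $R_j$ of degree $O(D\log^4t)$ with
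$$E\{K^{1/2}R_j(Z)\}^4=O(1),\qquad \big\|K^{1/2}\{R_j(Z)-s_j^*\}1(|b|\le b_*)\big\|\to0. \tag{14}$$

Let $B=e^{\theta_{\max}}$ and $W(z)=B^{-2r}\prod_{g\le r}z_{g0}z_{g1}$. Then $0\le W(Z)\le1$ and $W\{\mu(b)\}\le Ce^{-c|b|}$. Every coordinate of $\mu(b)$ lies between $e^{-C(1+|b|)}$ and $B$. Choose $\eta>0$, and then $b^*\ge b_*$, so that
$$W\{\mu(b)\}\ge3\eta\quad(|b|\le b_*),\qquad W\{\mu(b)\}\le\eta e^{-3-c|b|}\quad(|b|>b^*).$$

Choose a cube $[\eta',2B]^{2G}$, with $\eta'>0$, that contains a fixed neighborhood of $\mu(\{|b|\le b^*\})$. Put $J(z)=\prod_{g\le G}(z_{g0}z_{g1})^{d_2}$. The function $J(z)\Omega\{x(z)\}$ and its reciprocal are holomorphic and bounded by $e^{Cd_2}$ on a fixed complex neighborhood of this cube. Truncating a Chebyshev expansion therefore gives a real polynomial $\omega$ of degree $O(d_2)$ with $\omega J\Omega=1+o(1)$ on the cube. It satisfies $|\omega|\le e^{Cd_2}$ on bounded sets. Now
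$$P_j(z)=\omega(z)J(z)\operatorname{Re}F_j\{x(z),x'(z)\}$$
is a polynomial of degree $O(d_2)$.

By (13), $K^{1/2}|P_j|\le e^{Cd_2(1+|b|)}$ on a ball of radius $K^{-1/2}e^{-C(1+|b|)}$ about $\mu(b)$. Chebyshev's bound for the growth of a polynomial along a line gives
$$K^{1/2}|P_j(Z)|\le e^{Cd_2(1+|b|)}(1+K^{1/2}|\Delta|)^{Cd_2}.$$
Given $b$, the vector $K^{1/2}\Delta$ is uniformly sub-Gaussian. Hence
$$\|K^{1/2}P_j(Z)\|_{8,b}\le\exp\{Cd_2(\log t+|b|)\}. \tag{15}$$

Suppose $|b|\le b^*$. On the event $|\Delta|\le(t/K)^{1/2}$, equation (12) applies and $s(Z)=s^*+O(t/K)$. The complement has conditional probability at most $Ce^{-ct}$. It is negligible by (15), because $d_2\log t=o(t)$. Thus
$$\sup_{|b|\le b^*}\|K^{1/2}\{P_j(Z)-s_j^*\}\|_{4,b}\to0. \tag{16}$$

To control larger $b$, put $N=\lceil d_2\log^2t\rceil$ and define
$$I(w)=P\{\mathrm{Bin}(N,w)\ge\eta N\},\qquad R_j(z)=P_j(z)I\{W(z)\}.$$
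On $[0,1]$, the polynomial $I$ satisfies $0\le I(w)\le\min\{1,(ew/\eta)^{\eta N}\}$, and it tends to one uniformly for $w\ge2\eta$. Together with (16), this proves the second part of (14). It also bounds the fourth moment on $|b|\le b^*$.

For $b^*<|b|\le t$ and $|\Delta|\le K^{-1/4}$, we have $I\{W(Z)\}\le e^{-\eta N(1+c|b|)}$. The event $|\Delta|>K^{-1/4}$ has conditional probability at most $Ce^{-c\sqrt K}$. Both bounds overwhelm (15), by Hölder's inequality. On $|b|>t$, the fourth power of (15) has Gaussian integral $o(1)$. This proves (14).

**Step 3: assembling the score.** For $k$ in group $g$, define
$$\zeta_k=y_kZ_{g0}-e^{\theta_k}(1-y_k)Z_{g1}\in\mathcal E_2.$$
Since $p_k\mu_{g0}=e^{\theta_k}(1-p_k)\mu_{g1}$,
$$\zeta_k=(Z_{g0}+e^{\theta_k}Z_{g1})(y_k-p_k)+p_k\Delta_{g0}-e^{\theta_k}(1-p_k)\Delta_{g1}. \tag{17}$$
It follows that, for every $b$ and every nonrandom vector $\xi\in\mathbb R^K$,
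$$\Big\|\sum_k\xi_k\zeta_k\Big\|_{4,b}\le C|\xi|. \tag{18}$$

Put $m_k=\mu_{g0}+e^{\theta_k}\mu_{g1}$. Dividing (17) by $m_k$ gives
$$\zeta_k/m_k=y_k-p_k-\sigma_k\lambda_g+(\Delta_{g0}+e^{\theta_k}\Delta_{g1})(y_k-p_k)/m_k.$$
Let $\tau_g=\sum_{k\in g}w_k\sigma_k$. Equation (7) says that $\tau^TA=0$, so $\tau^T\lambda=\sum_j\tau_{r+j}s_j^*$. Hence, with an $L^2$ error of $O(K^{-1/2})$,
$$\chi S=h_0(b)+\sum_kh_k(b)\zeta_k+K^{1/2}\sum_jh_j'(b)s_j^*,$$
where $h_0=\chi S_0$, $h_k=\chi w_k/m_k$ and $h_j'=\chi\tau_{r+j}K^{-1/2}$.

The vector $h$ of all these coefficients is uniformly bounded and Lipschitz in Euclidean norm. Multiply $h\{A_1^{-1}x(z)\}$ by a fixed smooth cutoff that equals one on $\mu(\operatorname{supp}\chi)$ and vanishes near the coordinate hyperplanes. This gives a uniformly Lipschitz function on $[0,B]^{2G}$ whose value at $\mu(b)$ is $h(b)$. For any $\epsilon>0$, a Bernstein polynomial $\hat h$ of fixed degree approximates it within $\epsilon$ in Euclidean norm, and has uniformly bounded first and second derivatives.

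Choose $b_*$ so that $\chi$ vanishes for $|b|>b_*$, and set
$$T=\hat h_0(Z)+\sum_k\hat h_k(Z)\zeta_k+K^{1/2}\sum_j\hat h_j'(Z)R_j(Z).$$
This statistic has order $O(D\log^4t)$. By (14) and Hölder's inequality, its first and last terms are within $C\epsilon+o(1)$ of their targets in $L^2$, where $C$ does not depend on $\epsilon$.

For the middle term, expand $\hat h(Z)$ about $\mu(b)$. By (18), the constant term gives an error of at most $C\epsilon$, and the linear term gives $O(K^{-1/2})$. The remainder is $O(K^{1/2}|\Delta|^2)$ by the Cauchy–Schwarz inequality. Thus $\|T-\chi S\|\le C\epsilon+o(1)$, and (9) proves the lemma. ∎

### D. Proof of Lemma 2

Take $\theta_k=0$ and add $s$ to the linear predictors of group $G$. Since $A_1^{-1}$ is bounded, the coordinate vector $e_G$ is at distance at least $c$ from the column space of $A$. By (C2) and (10), $\|U\|^2\ge cK$.

For $T\in\mathcal E_d$, the conditional mean $P(b,s)=E_s(T\mid b)$ is a polynomial of degree at most $d$ in the $G$ success probabilities. Hence $P=f/Q$, where $f$ has the form (4) and
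$$Q=\prod_g\big[1+\exp\{(Ab+se_G)_g\}\big]^d.$$
The gradient of $\log Q$ in $(b,s)$ is bounded by $Cd$.

We use a standard Nikolskii inequality for exponential sums (compare Borwein and Erdélyi, 2000), whose proof is short. The functions $f(\cdot,0)$ form a translation invariant space of dimension at most $(d+1)^G$. Take an orthonormal basis in $L^2([-1,1]^r)$. At some point of the cube, the sum of squares of the basis functions is at most the dimension. Translating this point gives
$$f(b,0)^2\le(d+1)^G\int_{b+[-2,2]^r}f(b',0)^2\,db'\quad\text{for every }b.$$

The inequality defining $M_d(A)$ also holds on every translate of the cube. With $\varphi$ the standard Gaussian density, it follows that
$$|\partial_sP(b,0)|\le M_de^{Cd}\Big\{\int_{b+[-3,3]^r}P(b',0)^2db'\Big\}^{1/2}\le M_de^{Cd+C|b|}\varphi(b)^{-1/2}\|T\|.$$
Integrating against $\varphi$ gives $|E(TU)|=|E\,\partial_sP(b,0)|\le M_de^{Cd}\|T\|$. Hence $\|\Pi_dU\|\le M_de^{Cd}$. ∎

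### E. Proof of Theorem 1(a)

The exponent comes from the following lemma.

**Lemma B.** *Let $L\ge1$, and let $v:\mathbb Z^r\to[0,t]$ satisfy $v(n-n')\ge\min\{v(n),v(n')\}$. There is a set $B\subset\mathbb Z^r$ containing $0$, with cardinality and diameter at most $CL^{2^r-1}$, such that*
$$\sum_{m\in B}v(n-m)\ge\sum_{m\in B}v(-m)-C\frac tL|n|\quad\text{for all }n.$$
*The constant $C$ depends only on $r$.*

*Proof.* Each set $H_\tau=\{v>\tau\}\cup\{0\}$ is a subgroup. We use the following covering fact. If $\mathcal B$ is a symmetric convex body, a coset of a subgroup $H$ has at most $C_a\,\#(H\cap\operatorname{int}\mathcal B)$ points in $a\mathcal B$. To see this, cover $a\mathcal B$ by boundedly many translates of $\mathcal B/3$ and take differences within each.

*Choice of a box.* We construct orthonormal vectors $f_1,\dots,f_r$, widths $\ell_1\le\dots\le\ell_r$ and levels $\tau_1\ge\dots\ge\tau_r$. Start with $\ell_0=L$ and $\tau_0=t$. At stage $i$, let $V_i=\operatorname{span}(f_1,\dots,f_i)$ and
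$$\mathcal B_i(\ell)=\{x:|f_l^Tx|\le\ell_l\ (1\le l\le i),\ \operatorname{dist}(x,V_i)\le\ell\}.$$
For $i<r$, proceed as follows.

- Let $\ell_{i+1}$ be the least $\ell\in[\ell_i,L\ell_1\cdots\ell_i]$ such that $\mathcal B_i(\ell)\setminus V_i$ meets $H_{\tau_i}$. If there is none, take the upper endpoint.
- Let $n_{i+1}$ maximize $v$ over the integer points of $\mathcal B_i(\ell_{i+1})\setminus V_i$. This set contains a coordinate vector, so it is not empty.
- Put $\tau_{i+1}=\min\{\tau_i,v(n_{i+1})\}$, and obtain $f_{i+1}$ from $n_{i+1}$ by Gram–Schmidt.

The products $\ell_1\cdots\ell_i$ are at most squared and multiplied by $L$ at each stage. Therefore
$$\ell_1\cdots\ell_r\le L^{2^r-1}. \tag{19}$$

We claim that
$$\#\{H_{\tau_l}\cap\mathcal B_i(\ell_i)\}\le C\ell_l/L\qquad(0\le l\le i). \tag{20}$$
This holds for $i=0$, because $H_t=\{0\}$. For the induction step, note that $\mathcal B_{i+1}(\ell_{i+1})\subset2\mathcal B_i(\ell_{i+1})$.

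First let $l\le i$. Every point of $H_{\tau_l}$ in the interior of $\mathcal B_i(\ell_{i+1})$ lies in $\mathcal B_i(\ell_i)$. This is immediate if $\ell_{i+1}=\ell_i$. Otherwise the point lies in $V_i$, by the minimality of $\ell_{i+1}$ and the inclusion $H_{\tau_l}\subset H_{\tau_i}$. The covering fact now gives (20) at stage $i+1$.

Next let $l=i+1$. If $\tau_{i+1}=\tau_i$, use the case $l=i$. Otherwise $\ell_{i+1}=L\ell_1\cdots\ell_i$, and all points of $H_{\tau_{i+1}}$ in $\mathcal B_i(\ell_{i+1})$ lie in $V_i$. They are at least unit distance apart, so there are at most $C\ell_1\cdots\ell_i=C\ell_{i+1}/L$ of them. The covering fact completes the proof of (20).

*An adapted basis.* Take an integer multiple of $n_l$ whose $f_l$ component lies in $(\ell_l/2,\ell_l]$. Subtract integer multiples of the previously constructed $g_{l-1},\dots,g_1$ to obtain $g_l\in V_l$ with $|f_k^Tg_l|\le\ell_k$ for $k<l$. Then $v(g_l)\ge\tau_l$.

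The matrix $(f_k^Tg_l/\ell_k)$ is triangular and has a bounded inverse. Write $n=\sum x_lg_l$. Since the widths increase, $|x_l|\le C|n|/\ell_l$. Hence the norm $|n|_*=\sum\ell_l|x_l|$ is at most $C|n|$.

Let $B_0$ be the set of integer points with all $|x_l|<1$. It lies in $r\mathcal B_r(\ell_r)$, so by (19) it has the required cardinality and diameter.

*Choice of the origin.* Put $\mathcal V(n)=\sum_{m\in B_0}v(n-m)$. The function $\min(v,\tau_l)$ has period $g_l$. By (20) and the covering fact, at most $C\ell_l/L$ terms of $\mathcal V(n)$ exceed $\tau_l$. Consequently
$$|\mathcal V(n\pm g_l)-\mathcal V(n)|\le C_1t\ell_l/L.$$

Let $n_0$ minimize $\mathcal V(n)+2C_1(t/L)|n|_*$ over $\mathbb Z^r$. If $n_0$ had a coordinate with $|x_l|\ge1$, adding or subtracting $g_l$ would decrease this function. Thus $n_0\in B_0$. Minimality and the triangle inequality show that $B=B_0-n_0$ has the stated property. ∎

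We now construct a kernel for an arbitrary $\Lambda$. Fix $j$, and let $u_n$ denote the $j$th coordinate of the vector previously called $u_n$. Put
$$\rho=t^5K^{-1/2},\qquad\kappa(n)=-\log\max(\rho,|1-u_n|/2)\in[0,t].$$
Let $v(n)$ be the largest $\tau\in[0,\kappa(0)]$ such that $n$ lies in the group generated by $\{n':|n'|\le t^2,\ \kappa(n')\ge\tau\}$. This function satisfies the hypothesis of Lemma B. Moreover,
$$\kappa(n)\le v(n)\le\kappa(n)+C\log t\qquad(|n|\le t^2). \tag{21}$$

To prove the second inequality, choose a maximal linearly independent subset of the generators at level $v(n)$. It generates a subgroup of index at most $t^C$. So $n$ is congruent, modulo that subgroup, to a sum of at most $t^C$ generators. By Cramer's rule, the remainder is a sum of at most $t^{C'}$ generators. The triangle inequality for $|1-u_n|$ now gives (21).

Apply Lemma B with $L=t^{2^{-r}}$, so that $L^{2^r-1}=t/L=t^\alpha$. Let $N=\#B\le Ct^\alpha$, and put
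$$Q(u)=\prod_{m\in B}(u-u_m),\qquad\mathcal H_n=\max_{|u-u_n|\le\rho}|Q(u)|.$$
Then $Q(1)=0$. The triangle inequality and Jensen's formula give $\log\mathcal H_n=-\sum_{m\in B}\kappa(n-m)+O(N)$. For $|n|_\infty\le t$, use Lemma B and (21). For larger $n$, use $0\le\kappa\le t$. In both cases,
$$\mathcal H_n\le\mathcal H_0\exp\{Ct^\alpha(\log t)\min(|n|_\infty,t)\}\qquad(n\ne0). \tag{22}$$

It remains to obtain a well separated simple zero at $u=1$. Let $Q_l=Q^{(l)}(1)$, and let $k\ge1$ maximize $k!\rho^k|Q_k|$. Then
$$|Q_{k-1}|\le k\rho|Q_k|,\qquad|Q_{k+l}|\le\frac{\rho^{-l}|Q_k|}{k+1}\quad(l\ge1).$$
In particular, $|Q_k^2-Q_{k-1}Q_{k+1}|\ge|Q_k|^2/(k+1)$. Define
$$\Psi_j(u)=\frac{Q_kQ^{(k-1)}(u)-Q_{k-1}Q^{(k)}(u)}{Q_k^2-Q_{k-1}Q_{k+1}}.$$
Then $\Psi_j(1)=0$, $\Psi_j'(1)=1$, and $|\Psi_j^{(l)}(1)|\le CN\rho^{1-l}$ for $l\ge2$. For $|s_j|\le tK^{-1/2}$, Taylor's formula gives
$$\Psi_j(e^{s_j})=s_j+O(Ns_j^2/\rho)=s_j+o(K^{-1/2}),$$
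which is (2).

Taylor's formula also gives $\mathcal H_0\le3k!\rho^k|Q_k|$. By Cauchy's estimates,
$$|\Psi_j(u)|\le\rho\,e^{CN\log t}\,\mathcal H_n/\mathcal H_0\qquad(|u-u_n|\le\rho/2).$$
Together with (22), this is (3) with $D=Ct^\alpha\log t$. None of these constants depends on $\Lambda$. Lemma 1 now proves Theorem 1(a). ∎

### F. Proof of Theorem 1(b)

For an entire function $g$ and $R\ge2$,
$$\max_{|z|\le R}|g|\le\Big(\max_{[-1,1]}|g|\Big)^\vartheta\Big(\max_{|z|\le5R}|g|\Big)^{1-\vartheta},\qquad\vartheta=\frac{\log3}{\log(9R)}. \tag{23}$$
This is Hadamard's three circles theorem for $g\{(w+w^{-1})/2\}$, with radii $1$, $3R$ and $9R$.

Choose a rational matrix $A^0$ in the interior of $\mathcal A$ whose first $r$ rows are independent. Let $p$ be a common denominator of its entries. For large $d$, put
$$L=\lceil d^{1/(2^r-1)}\rceil,\qquad h=dL\log d,\qquad\epsilon_i=e^{-2(r+1-i)h}\quad(1\le i\le r).$$
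Then $A=A^0+e_G\epsilon^T$ belongs to $\mathcal A$. We shall prove that
$$M_d(A)\le e^{Ch}. \tag{24}$$
Since $h\le2d^{1/\alpha}\log d$, Lemma 2 then gives the result at $d=\lfloor c(t/\log t)^\alpha\rfloor$ for small $c$. Smaller orders follow by monotonicity.

Take a nonzero $f$ of the form (4). It can be written as $f(b,s)=F(b,s+\epsilon^Tb)$. Here $F(b,\sigma)$ is a Laurent polynomial of degree $O(d)$ in each $e^{b_i/p}$, and a polynomial of degree at most $d$ in $e^\sigma$. Define
$$N(\rho)=\max\{|f(b,s)|:b\in[-1,1]^r,\ s\in\mathbb C,\ |s|\le\rho\}.$$
By the three circles theorem, $\log N$ is convex in $\log\rho$. Let $\nu(\rho)$ be its left derivative with respect to $\log\rho$. Polynomial growth in $e^s$ gives $N(e)\le C^dN(1)$, so $\nu(1)\le Cd$.

We prove, by downward induction on $i$, that
$$\nu(\epsilon_ie^h)\le C_iL^{2^i-1}. \tag{25}$$
The case $i=r$ follows from $d\le L^{2^r-1}$. Assume (25) for some $i\ge1$, and put
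$$k=L^{2^{i-1}-1},\qquad R=\lceil2C_i+2\rceil Lk,\qquad\rho=2\pi pR\epsilon_i.$$
Then $k\le C\sqrt d$, $R\le Cd$ and $9\rho\le\epsilon_ie^h$. Writing $\nu=\nu(\epsilon_ie^h)$, we have $kR\ge2\nu+2$ and $N(9\rho)\le9^\nu N(\rho)$.

*Interpolation in $s$.* Interpolate $f(b,\cdot)$ with multiplicity $k$ at the nodes $s_n=2\pi\mathrm ip\epsilon_in$, $1\le n\le R$. Hermite's remainder formula on $|s|=9\rho$ bounds the error on $|s|\le\rho$ by
$$\tfrac98\,4^{-kR}N(9\rho)\le\tfrac12N(\rho).$$
After rescaling, the nodes are integers. A divided difference of order $l$ is then at most $2^l$ times the largest Taylor coefficient being interpolated. Newton's formula therefore gives
$$N(\rho)\le(CR)^{kR}\max_{b\in[-1,1]^r}\ \max_{n\le R,\ l<k}\frac{\epsilon_i^l}{l!}|\partial_s^lf(b,s_n)|.$$
The prefactor is at most $e^{CdR}$.

*Transfer to the variable $b_i$.* Periodicity of $F$ gives $f(b,s+s_n)=f(b+2\pi\mathrm ipne_i,s)$. For $z\in\mathbb C$, let
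$$\phi(z)=\max\Big\{\frac{\epsilon_i^l}{l!}|\partial_s^lf(b,0)|:\ l<k,\ b_i=z,\ b_j\in[-1,1]\ (j\ne i)\Big\}.$$
With $R'=2\pi pR+1$, we have shown that
$$N(\rho)\le e^{CdR}\max_{|z|\le R'}\phi(z). \tag{26}$$

For an upper bound on $\phi$, use Cauchy's estimate on $|s|=\epsilon_i$. Then extrapolate the Laurent polynomial $F$ from $b_i\in[-1,1]$ to $b_i=z$, holding its last argument fixed. This gives
$$\max_{|z|\le5R'}\phi(z)\le e^{CdR}N\{\epsilon_i(5R'+2)\}\le e^{CdR}N(9\rho)\le e^{C'dR}N(\rho). \tag{27}$$
Apply (23) to each entire function in the definition of $\phi$. By (26), (27) and $dR\log d\le Ckh$,
$$N(\epsilon_i)\le N(\rho)\le e^{Ckh}\max_{[-1,1]}\phi. \tag{28}$$

*Completing the induction.* On $[-1,1]$, Cauchy's estimate gives $\phi\le e^{(k-1)h}N(\epsilon_ie^{-h})$. By (28) and convexity, $\nu(\epsilon_ie^{-h})\le Ck$. For $i\ge2$ we have $\epsilon_ie^{-h}=\epsilon_{i-1}e^h$, so this is (25) for $i-1$.

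When $i=1$ we have $k=1$, and (28) reads $N(\epsilon_1)\le e^{Ch}N(0)$. Hence
$$|\partial_sf(b,0)|\le N(\epsilon_1)/\epsilon_1\le e^{C'h}N(0)$$
on $[-1,1]^r$. This is (24). ∎

### G. Proof of Theorem 2

For almost every $A$, the matrix $A_1$ is invertible, and for every $\eta'>0$ there is $c>0$ such that
$$\operatorname{dist}(\Lambda n,\mathbb Z^q)\ge c|n|^{-r/q-\eta'},\qquad|A^Tm|\ge c|m|^{-q/r-\eta'} \tag{29}$$
for all nonzero $n\in\mathbb Z^r$ and $m\in\mathbb Z^G$. Indeed, within a bounded set, the matrices $\Lambda$ with $\operatorname{dist}(\Lambda n,\mathbb Z^q)\le\delta$ have measure $O(\delta^q)$. The matrices $A$ with $|A^Tm|\le\delta$ have measure $O\{(\delta/|m|)^r\}$. The Borel–Cantelli lemma and Fubini's theorem give (29).

**Part (a).** Fix $r/G<a'<a<1$, and put $D=t^a$, $D'=\lfloor t^{a'}\rfloor$ and $R=t/D$. Since $(1-a)r/q<r/G$, the first bound in (29) shows that the points $u_n$ with $|n|_\infty\le R$ are at least $t^{-r/G}$ apart for large $K$.

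For a fixed integer $p$, let
$$\Theta(u)=\prod_{j=1}^q\Big(\frac{1+u_j+\dots+u_j^{D'-1}}{D'}\Big)^p,$$
where $u_j$ here denotes coordinate $j$ of $u$. Then $\Theta(\mathbf 1)=1$, and $|\Theta(u)|\le\{C/(D'|u-\mathbf 1|)\}^p$ on the unit torus. For large $p$, the matrix $\{\Theta(u_n/u_{n'})\}$, indexed by $|n|_\infty,|n'|_\infty\le R$, is therefore within $1/2$ of the identity in the $\ell^1$ operator norm.

Inverting this matrix gives a linear combination $\Xi$ of the polynomials $\Theta(\cdot/u_{n'})$ with
$$\Xi(\mathbf 1)=1,\qquad\Xi(u_n)=0\quad(0<|n|_\infty\le R).$$
It has degree $O(D')=o(D)$, and the moduli of its coefficients sum to at most $2$.

Put $\Psi_j(u)=(u_j-1)\Xi(u)$. Then $\Psi_j(e^s)=s_j+O(D|s|^2)$, which gives (2). For $0<|n|_\infty\le R$, we have $|\Psi_j(e^su_n)|\le CD|s|\le K^{-1/2}e^D$. For $|n|_\infty>R$, the left side of (3) is bounded and the right side is at least $K^{1/2}$. So these polynomials form a kernel of size $t^a$. Taking $a<r/G+\eta$ in Lemma 1 proves (a).

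**Part (b).** Let $f$ have the form (4), and put $R=d^{q/r+2\eta'}$. Let $\psi$ be a smooth probability density supported in $[-1,1]^r$. Choose $m$ to maximize $|f_m|$, and consider
$$\int f(\mathrm iRz,0)\,e^{-\mathrm iRm^TAz}\psi(z)\,dz.$$
The term indexed by $m$ contributes $f_m$. By (29), every other coefficient is multiplied by the Fourier transform of $\psi$ at a point of norm at least $cd^{\eta'}$. This transform decays faster than any power. For large $d$, it follows that
$$\max_m|f_m|\le2\max_{b\in\mathbb C^r,\ |b|_\infty\le R}|f(b,0)|.$$

On the polydisc of radius $5R$, we have $|f(b,0)|\le e^{CdR}\max_m|f_m|$. Applying (23) in each coordinate gives
$$\max_m|f_m|\le\exp(CdR\log^rd)\max_{b\in[-1,1]^r}|f(b,0)|.$$
Since $1+q/r=G/r$, we obtain $M_d(A)\le\exp(d^{G/r+3\eta'})$ for large $d$.

We may assume $\eta<r/G$. For $d=\lfloor t^{r/G-\eta}\rfloor$ and small $\eta'$, the last bound is $e^{o(t)}=K^{o(1)}$. Lemma 2 and monotonicity in $d$ prove (b). ∎
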